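# Softmax for Subanalytic Value Functions: Iterated-Logarithm Error Rates and a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

For continuous actions, softmax value iteration at temperature $\lambda$ is known to have error at most $\lambda$ times a logarithmic or polylogarithmic factor, under volume conditions on all of its iterates. We determine which factors actually occur. Let the states form a compact subset of $\mathbb R^n$ and the actions a $d$-dimensional box. Assume that $Q^*$ is continuous and subanalytic, as are polynomials and networks with ReLU or analytic activations, and that the optimal actions form a null set at some state. We prove that the limiting sup-norm error of the state values is either $\Theta(\lambda)$ or $\Theta(\lambda\log\cdots\log(1/\lambda))$, with at most $\min\{n+1,d\}$ nested logarithms. For all $n,d\ge1$, each rate on this list is attained by an explicit polynomial reward. The classification fails for $C^\infty$ rewards. If $Q^*$ is continuous and subanalytic and the transitions have uniformly bounded densities, the error of the action values is $O(\lambda)$.

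## 1 Introduction

Softmax value iteration replaces the maximum in the Bellman update by an average under a Boltzmann policy. Its error was bounded for finite action sets by Song et al. (2019) and for continuous ones by Pan et al. (2020). The paper introducing Deep Decoupled Softmax Q-Learning (DDSQ; Anonymous) analyzes this error through the growth of the volume of near-optimal actions. It assumes polynomial growth, uniformly over states and iterates, and obtains a bound of $\lambda$ times a polylogarithm. These upper bounds leave open whether a logarithm is needed, and whether uniform growth can be expected even of a polynomial problem.

We answer both questions when $Q^*$ is continuous and subanalytic. This class contains every function that the DDSQ critic can represent on a box. Write $L_1(\lambda)=\log(1/\lambda)$ and $L_{k+1}=\log L_k$. Our results are the following.

- **Classification.** In Section 3, we show that the limiting sup-norm error of the state values has order $\lambda$ or $\lambda L_k(\lambda)$, where $k\le\min\{n+1,d\}$. This requires that the optimal actions have zero volume at one state at least. Nothing is assumed about the iterates.

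- **Matching Constructions.** In Section 4, we realize each of these rates with a polynomial reward. The rate $\lambda\log\log\log(1/\lambda)$, for example, occurs in our class exactly when $n\ge2$ and $d\ge3$. We also give $C^\infty$ rewards whose rates are not on the list.

- **Noisy Transitions.** In Section 5, we show that within the same class, uniformly bounded transition densities remove every logarithm from the error of the action values.

**Broader Relevance** At a single state, the mean regret of a Boltzmann policy for an analytic objective is $O(\lambda)$ by classical Laplace asymptotics (see Watanabe, 2009). Our results determine the cost of making that estimate uniform over a compact analytic family of objectives.

## 2 Preliminaries

**Markov Decision Processes.** Let $n,d\ge1$. The state space $\mathcal S\subset\mathbb R^n$ is compact, and the action space $\mathcal A\subset\mathbb R^d$ is a compact box of volume $\|\mathcal A\|>0$. The kernel $P$ and the reward $R\in[0,R_{\max}]$ are Borel, and $\gamma\in(0,1)$. The optimal values satisfy $Q^*=R+\gamma PV^*$ and $V^*(s)=\max_aQ^*(s,a)$. We set $H=2/(1-\gamma)$.

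**Softmax Value Iteration.** From any bounded Borel function $Q_0$, define

$$\pi_t(a\mid s)\propto e^{Q_t(s,a)/\lambda},\qquad V_t(s)=\mathbb E_{a\sim\pi_t(\cdot\mid s)}Q_t(s,a),\qquad Q_{t+1}=R+\gamma PV_t .$$

This update is not a contraction and can have several fixed points (Asadi & Littman, 2017). We therefore study

$$\mathcal E(\lambda)=\limsup_{t\to\infty}\|V^*-V_t\|_\infty,\qquad \mathcal E_Q(\lambda)=\limsup_{t\to\infty}\|Q^*-Q_t\|_\infty .$$

Always $\mathcal E_Q\le\gamma\mathcal E$. Equality holds when the dynamics are deterministic and map onto $\mathcal S$.

**Existing Guarantees.** Let $v(\epsilon)$ be the infimum, over all states and iterates, of the volume of $\epsilon$-optimal actions. Theorem 2 of Pan et al. (2020) gives

$$\mathcal E(\lambda)\le\frac{\lambda}{1-\gamma}\Big(\|\mathcal A\|+\log\frac1{v(\lambda)}\Big).$$

Theorem 1 of the DDSQ paper gives $\mathcal E_Q(\lambda)\lesssim\frac{\gamma\lambda}{1-\gamma}\operatorname{polylog}(1/v(\lambda))$. It assumes that multiplying $\epsilon$ by $\kappa$ multiplies each of these volumes by at most a fixed polynomial in $\kappa$.

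**Subanalytic Functions.** By subanalytic we mean globally subanalytic, that is, definable from polynomials and analytic functions restricted to compact boxes (see Cluckers & Miller, 2011). The class is closed under composition and under maximization over some of the variables. On a box it contains feed-forward networks with ReLU or analytic activations, including Mish and GeLU, and minima of such networks.

**Notation.** We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. We set $L_\infty\equiv1$.

## 3 Classification of Softmax Error Rates

We use the regret and volume functions of the DDSQ paper, but only for $Q^*$.

**Definition 1.** The regret is $\tau(s,a)=V^*(s)-Q^*(s,a)$. The volume function $\mathrm{Vol}_s(\epsilon)$ is the Lebesgue measure of $\{a:\tau(s,a)\le\epsilon\}$.

**Definition 2.** The doubling defect and its monotone envelope are

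$$D(\epsilon)=\sup_{s\in\mathcal S}\log\frac{\mathrm{Vol}_s(2\epsilon)}{\mathrm{Vol}_s(\epsilon)},\qquad \bar D(\epsilon)=\sup_{\epsilon'\ge\epsilon}D(\epsilon').$$

**Assumption 1.** The set $\mathcal S$ is subanalytic, and $Q^*$ is continuous and subanalytic.

**Assumption 2.** There is a state $s$ with $\mathrm{Vol}_s(0)=0$.

For analytic $Q^*$, Assumption 2 only excludes the case in which every action is optimal at every state.

**Theorem 1.** *Under Assumptions 1 and 2, there are an index*

$$k\in\{1,\dots,\min\{n+1,d\}\}\cup\{\infty\}$$

*and constants $c,C,\bar\lambda>0$, all determined by $\tau$, such that for every $\lambda\le\bar\lambda$ and every $Q_0$,*

$$c\,\lambda L_k(\lambda)\;\le\;\mathcal E(\lambda)\;\le\;CH\lambda\,\big(L_k(\lambda)+\log H\big).$$

*In particular, $\mathcal E(\lambda)=\Theta(\lambda L_k(\lambda))$ as $\lambda\to0$. Assumption 2 is needed only for the lower bound when $k=\infty$.*

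The proof, completed in Appendix A.5, has three parts. We first bound $\mathcal E$ above and below by the volume growth of $Q^*$. We then pass to logarithmic coordinates on the state space. There, finding the worst state becomes a linear program in $n$ variables with added logarithmic terms, at most $d-1$ of which have a positive sign. Finally, we show that the value of such a program is bounded or has the order of some $L_k$. Order $L_k$ forces the positive logarithmic terms to use $k-1$ different scales, which gives $k-1\le d-1$ and $k-1\le n$.

## 4 Lower-Bound Constructions

**Polynomial Rewards.** Every index allowed by Theorem 1 occurs.

**Theorem 2.** *Let $n,d\ge1$ and $k\in\{1,\dots,\min\{n+1,d\}\}\cup\{\infty\}$. There is a polynomial reward on $[0,1]^n\times[-1,1]^d$ such that, for every kernel $P$ and every $\gamma$, the function $Q^*$ is a polynomial, Assumption 2 holds, and*

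$$\mathcal E(\lambda)=\Theta(\lambda L_k(\lambda)).$$

*If the state never changes, the same rate holds for $\mathcal E_Q$ and for the policy loss $\|V^*-V^{\pi_t}\|_\infty$, $t\ge1$.*

For example, the rate $\lambda\log\log(1/\lambda)$ arises from the following regret, with state $s\in[0,1]$ and action $(x,y)\in[0,1]\times[-1,2]$:

$$\tau=\big(s^8+y^2(x^2+s^2)+y^4\big)\big((y-1)^2+(y-1)^4\big).$$

The mechanism is the familiar competition between energy and entropy. The mode at $y=0$ is suboptimal by $s^8$, but it is wider than the optimal mode by a factor of order $\log(1/s)$. Softmax prefers it until $s^8/\lambda$ reaches the order of $\log\log(1/s)$. For larger $k$ we add optimal modes, which force each state coordinate to lie one logarithmic scale away from the previous one.

When the state never changes, every iterate $Q_t$ with $t\ge1$ has regret $\tau$. For finite $k$, the uniform growth assumption of the DDSQ paper therefore fails in these polynomial problems.

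**Stability of the Slowest Rate.** The constructions above use degenerate maxima. The full logarithm needs only a tie between an interior maximum and a boundary maximum.

**Proposition 1.** *Let $\mathcal S=[-\frac1{100},\frac1{100}]$ and $\mathcal A=[-1,1]$. If $Q^*$ is, up to an additive constant, sufficiently close in $C^2$ to $a^3-a^2+sa$, then $\mathcal E(\lambda)=\Theta(\lambda\log(1/\lambda))$.*

**Smooth Rewards.** Smoothness cannot replace Assumption 1.

**Proposition 2.** *For each $\alpha\in(0,1)$ there is an MDP with $n=d=1$, with $R$ and $Q^*$ of class $C^\infty$, such that $\mathcal E(\lambda)=\Theta(\lambda\log^\alpha(1/\lambda))$.*

These three results are proved in Appendix A.6.

## 5 Discussions

**Noisy Transitions.** The states responsible for the logarithms occupy a set of polynomially small measure. Averaging over the next state can therefore remove them (Appendix A.7).

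**Theorem 3.** *Suppose Assumption 1 holds and the laws $P(\cdot\mid s,a)$ have uniformly bounded Lebesgue densities on $\mathbb R^n$. Then $\mathcal E_Q(\lambda)=O(\lambda)$.*

**Scope.** Like the guarantees in Section 2, our rates are uniform over states, and the worst state moves with $\lambda$. We claim no logarithmic lower bound from a fixed initial state. Assumption 1 concerns $Q^*$ itself, and we do not deduce it from regularity of $R$ and $P$. All results are for exact softmax expectations.

**Comparison with Earlier Work.** Ievlev (2026) studies Laplace integrals near stratified minimum sets. Dai & Zhang (2026) obtain exact rates from near-optimal volumes for a best-of-$N$ Bellman operator with finitely many states. Our iterated logarithms need a continuum of states, since Lemma 2 below makes $D$ bounded when $\mathcal S$ is finite.

For families, Phong & Sturm (2000) give uniform upper estimates for distribution functions. Comte et al. (2000) show that subanalytic volumes are *constructible*: they are polynomials in subanalytic functions and their logarithms. Buggenhout et al. (2026) approximate parametric suprema of constructible functions. The defect $D$ instead involves a supremum of a *quotient* of volumes, and our examples show that this can produce arbitrarily deep logarithms. To our knowledge, neither the classification of softmax rates nor the threshold $\min\{n+1,d\}$ has appeared before.

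## 6 Conclusion and Future Work

Under Assumptions 1 and 2, the factor multiplying $\lambda$ in the softmax error is a constant or one of $\min\{n+1,d\}$ iterated logarithms, and polynomial rewards attain all of them. We leave open the rates from a fixed initial state, and the rates of $\mathcal E_Q$ for stochastic kernels without bounded densities.

## References

D. Alessandrini. Logarithmic limit sets of real semi-algebraic sets. *Advances in Geometry*, 2013.

Anonymous. Softmax for continuous actions: Optimality, MCMC sampling, and actor-free control. Manuscript.

K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.

T. Buggenhout, M. Stout, and L. Vandebrouck. Approximating parametric suprema for constructible and power-constructible functions. arXiv:2602.23126, 2026.

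R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.*, 2011. arXiv:0911.4373.

G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 2000.

M.-Z. Dai and C. Zhang. Poisson tangent limits and critical policy switching for sampled Bellman operators. arXiv:2608.11549, 2026.

L. van den Dries, A. Macintyre, and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics*, 1994.

P. Ievlev. Laplace asymptotics near stratified minimum sets. arXiv:2608.02626, 2026.

F.-V. Kuhlmann. Abelian groups with contractions I. *Contemporary Mathematics* 171, 1994.

D. Marker and C. Miller. Levelled o-minimal structures. *Rev. Mat. Univ. Complut. Madrid* 10, 1997.

L. Pan, Q. Cai, and L. Huang. Softmax deep double deterministic policy gradients. *NeurIPS*, 2020.

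D. H. Phong and J. Sturm. Algebraic estimates, stability of local zeta functions, and uniform estimates for distribution functions. *Annals of Mathematics*, 2000.

Z. Song, R. Parr, and L. Carin. Revisiting the softmax Bellman operator: New benefits and new perspective. *ICML*, 2019.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

## A Proofs

### A.1 Cited Results

**Fact 1** (preparation theorem of Parusiński and Lion–Rolin; Cluckers & Miller, 2011, Theorem 2.4). Let $f_1,\dots,f_N$ be positive subanalytic functions on a subanalytic set $\Omega\subset\mathbb R^m\times\mathbb R$. Then $\Omega$ has a finite partition into graphs of subanalytic functions and *bands*

$$\{(y,x):y\in Y,\ \alpha(y)<t<\beta(y)\},\qquad t=\pm(x-\zeta(y)).$$

Here $Y,\zeta,\alpha,\beta$ are subanalytic, $\alpha$ is identically zero or positive, and $\beta>\alpha$ is finite or identically infinite. On each band, $f_i\asymp a_i(y)t^{r_i}$ with $a_i>0$ subanalytic and $r_i\in\mathbb Q$. Either $\zeta\equiv0$, or $x$ lies between $\zeta(y)/2$ and $2\zeta(y)$ throughout the band.

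**Fact 2** (van den Dries et al., 1994). The structure $\mathbb R_{\mathrm{an,exp}}$, generated by subanalytic functions and $\exp$, is o-minimal. "Definable" will refer to this structure. We use three standard consequences: definable functions of one variable are eventually monotone, suprema over definable families are definable, and a definable family of nonempty sets has a definable selection.

**Fact 3** (Comte et al., 2000). The volumes of a bounded subanalytic family of sets form a definable function of the parameters.

**Fact 4** (Marker & Miller, 1997). If $f$ is definable and $f(u)\to\infty$ as $u\to\infty$, then $\log^{(N)}f(u)/\log^{(N')}u\to1$ for some integers $N,N'\ge0$. Here $\log^{(N)}$ is the $N$-fold logarithm.

Finally, the Łojasiewicz inequality (Bierstone & Milman, 1988) makes a continuous subanalytic function on a compact set Hölder continuous. Under Assumption 1, a ball around an optimal action therefore gives, for some $b>0$,

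$$\inf_s\mathrm{Vol}_s(\epsilon)\gtrsim\epsilon^b\quad(0<\epsilon\le1),\qquad\text{and hence}\qquad\bar D=O(L_1).\tag{1}$$

### A.2 From Volume Growth to Value Error

This subsection uses only continuity of $Q^*$. Define

$$Z_s(\lambda)=\int_{\mathcal A}e^{-\tau(s,a)/\lambda}da=\int_0^\infty e^{-x}\mathrm{Vol}_s(x\lambda)\,dx,\qquad\Lambda_s=\log\frac{Z_s(H\lambda)}{Z_s(\lambda)}\ge0 .$$

**Lemma 1.**

*(a) We have $\mathcal E\le H\lambda\sup_s\Lambda_s$ and $\mathcal E_Q\le\gamma H\lambda\sup_{s,a}\mathbb E_{s'\sim P(\cdot\mid s,a)}\Lambda_{s'}$. Moreover,*

$$\Lambda_s\le1+\sup_{\epsilon\ge\lambda}\log\frac{\mathrm{Vol}_s(H\epsilon)}{\mathrm{Vol}_s(\epsilon)} .$$

*(b) If $\mathrm{Vol}_s(\epsilon')\ge2e^{(\epsilon+\epsilon')/\lambda}\mathrm{Vol}_s(\epsilon)$ for some state $s$ and some $\epsilon,\epsilon'>0$, then $\mathcal E\ge\epsilon/2$.*

*(c) Let $\ell=L_k$ with $k<\infty$, or $\ell=L_1^\alpha$ with $\alpha>0$. If $D=O(\ell)$, then $\mathcal E=O(\lambda\ell(\lambda))$ for fixed $\gamma$. If there is $K>1$ such that $\sup_s\log(\mathrm{Vol}_s(K\epsilon)/\mathrm{Vol}_s(\epsilon))\gtrsim\ell(\epsilon)$ for all small $\epsilon$, then $\mathcal E\gtrsim\lambda\ell(\lambda)$ for all small $\lambda$, with constants depending only on $\tau$.*

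*Proof.* Put $\delta_t=Q^*-Q_t$, $\Delta_t=\|\delta_t\|_\infty$ and $\nu_t=\sup\max\{-\delta_t,0\}$. The iterates are uniformly bounded. Since $V_t\le V^*+\nu_t$, we have $\nu_{t+1}\le\gamma\nu_t$, so $\nu_t\to0$. At a fixed state let $g=\tau+\delta_t$. Then $\pi_t\propto e^{-g/\lambda}$ and $V^*-V_t=\mathbb E_{\pi_t}g$.

(a) Let $\eta=1/H$. Jensen's inequality gives

$$(1-\eta)\,\mathbb E_{\pi_t}g\le\lambda\log\frac{\int e^{-\eta g/\lambda}}{\int e^{-g/\lambda}}\le\Delta_t+\nu_t+\lambda\Lambda_s .$$

Take the supremum over states and the limit superior in $t$. The relations $\mathcal E_Q\le\gamma\mathcal E$ and $1-\eta-\gamma=\eta$ give the first bound. Applying $\gamma P$ before taking the supremum gives the second. For the third, use $\int_0^\infty e^{-x}F(x)dx\le e\int_1^\infty e^{-x}F(x)dx$ for the nondecreasing function $F(x)=\mathrm{Vol}_s(Hx\lambda)$.

(b) Suppose $\mathcal E<\epsilon/2$. Then $\Delta_t\le\epsilon/2$ for large $t$, and

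$$\pi_t(\tau\le\epsilon\mid s)\le e^{(\epsilon'+2\Delta_t)/\lambda}\frac{\mathrm{Vol}_s(\epsilon)}{\mathrm{Vol}_s(\epsilon')}\le\frac12 .$$

Thus $(V^*-V_t)(s)\ge\epsilon/2-\nu_t$, a contradiction.

(c) Uniform continuity bounds $D$ on each interval $[\epsilon_0,\infty)$. So $D=O(\ell)$ implies $\bar D=O(\ell)$, and (a) gives the upper bound. For the lower bound, apply (b) with $\epsilon=c\lambda\ell(\lambda)$ and $\epsilon'=K\epsilon$. Its hypothesis holds for a small constant $c$, because $\ell(\epsilon)\sim\ell(\lambda)\to\infty$. $\square$

### A.3 Volumes of Subanalytic Families

A *term of degree $p$* is a function $\mathbf 1_\Omega\,g\prod_{j=1}^p\log h_j$, where $\Omega$ is subanalytic and $g>0$, $h_j\ge e$ are subanalytic on $\Omega$. Taking $h_j=e$ lets us pad the degree. The next lemma follows the integration method of Comte et al. (2000). It gives up constant factors in order to keep every summand positive.

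**Lemma 2.** *Let $(X_y)$ be a subanalytic family of subsets of a fixed box in $\mathbb R^d$. The volume of $X_y$ is comparable, uniformly in $y$, to a finite sum of terms of degree $d-1$.*

*In particular, for a single parameter $\epsilon\to0$, the volume is eventually zero or is $\asymp\epsilon^\rho L_1(\epsilon)^m$ with $m\ge0$. In the latter case, if the volume tends to zero, then $\rho>0$.*

*Proof.* Integrate the indicator of $X_y$ one coordinate at a time. The first integral is a sum of lengths of intervals, hence a term of degree zero. All partial integrals are bounded. It thus suffices to consider a bounded term $T(y,x)$ of degree $p$, supported on a bounded range of $x$, and to show that $\int T\,dx$ is comparable to a sum of terms of degree $p+1$.

Apply Fact 1. Graphs contribute nothing. On a band,

$$T\asymp a(y)\,t^r\,\Pi(t),\qquad\Pi(t)=\prod_j\ell_j(t),\qquad\ell_j(t)=\log\big(Ca_j(y)t^{r_j}\big),\tag{2}$$

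where $C$ is chosen so that $h_j\le Ca_jt^{r_j}\le C^2h_j$. Then $\ell_j\ge1$ on $[\alpha,\beta]\setminus\{0\}$, and on this set

$$\ell_j(t)\le\ell_j(t')\big(1+|r_j|\,|\log(t/t')|\big).\tag{3}$$

Split the base according to whether $\beta\le e\alpha$. If $r\le-1$, integrability forces $\alpha>0$. We obtain

$$\int_\alpha^\beta t^r\,\Pi(t)\,dt\asymp\begin{cases}(\beta-\alpha)\beta^r\,\Pi(\beta),&\beta\le e\alpha,\\ \beta^{r+1}\,\Pi(\beta),&\beta>e\alpha,\ r>-1,\\ \alpha^{r+1}\,\Pi(\alpha),&\beta>e\alpha,\ r<-1,\\ \log(\beta/\alpha)\,\Pi(\sqrt{\alpha\beta}),&\beta>e\alpha,\ r=-1.\end{cases}$$

The first three cases follow from (3). For the lower bounds in the second and third, integrate over $[\beta/e,\beta]$ and $[\alpha,e\alpha]$ respectively. In the last case, each $\ell_j$ is positive and affine in $\log t$. It is therefore at most twice its midpoint value everywhere, and at least half that value on the middle half of $[\log\alpha,\log\beta]$. Each expression is a term of degree at most $p+1$.

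The final statement holds because a positive subanalytic function of $\epsilon$ is comparable to a power of $\epsilon$ near zero. $\square$

**Lemma 3.** *Under Assumption 1, there are subanalytic functions $\theta_1,\dots,\theta_N:\mathcal S\to(0,\infty)$ and a constant $C_0$ such that $\mathrm{Vol}_s(2\epsilon)\le e^{C_0}\mathrm{Vol}_s(\epsilon)$ whenever no $\theta_i(s)$ lies in $[\epsilon,8\epsilon]$.*

*Proof.* Apply Lemma 2 with parameter $(s,\epsilon)$, and prepare each term in the variable $\epsilon$. Let the $\theta_i$ list the graphs and the positive finite endpoints of the fibers of the bands, extended by $1$ where undefined.

Suppose $[\epsilon,8\epsilon]$ contains none of these values. For each term, the interval then either misses the support or lies in one band. Such a band has $\zeta\equiv0$, since otherwise its fiber lies in $[\zeta/2,2\zeta]$. By (2) and (3), the term changes by a bounded factor between $\epsilon$ and $2\epsilon$. $\square$

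The next lemma is a bounded-distance form of the polyhedrality of logarithmic limit sets (see Alessandrini, 2013).

**Lemma 4.** *Let $f_1,\dots,f_N$ be positive subanalytic functions on a nonempty subanalytic set $Y\subset\mathbb R^n$. The set $\{(\log f_i(y))_i:y\in Y\}$ is at finite Hausdorff distance from a finite union of linear images of $\mathbb R_+^n=[0,\infty)^n$.*

*Proof.* By Carathéodory's theorem, it suffices to find polyhedral cones of dimension at most $n$. We use induction on $n$. For $n=0$, take the cone $\{0\}$. Otherwise prepare in the last variable. Graphs are covered by the induction hypothesis.

On a band, apply that hypothesis to the functions $a_i,\alpha,\beta$, omitting $\alpha$ if it is zero and $\beta$ if it is infinite. Denote the logarithmic coordinates by $w_i,w_\alpha,w_\beta$. The inequality $w_\alpha\le w_\beta$ holds on each resulting cone $K$ up to a constant, and hence exactly, by scaling. The required cones are

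$$\{(w_i+r_iv)_i:\ w\in K,\ w_\alpha\le v\le w_\beta\},$$

with the omitted constraints dropped. They have dimension at most $n$. Their union is at finite distance from the image of the band because $\log f_i=\log a_i+r_i\log t+O(1)$. $\square$

### A.4 Linear Programs with Logarithmic Terms

Here the variable is $u=\log(1/\epsilon)\to\infty$, so that $L_1=u$, $L_2=\log u$, and so on. Let $A_0,\dots,A_I$, $B_j$ and $B_{ij}$ be linear forms on $\mathbb R^n$, where the $B_j$ and $B_{ij}$ have nonnegative coefficients. Define

$$\Phi(z)=\sum_{j=1}^p\log(1+B_j(z))+\min_{1\le i\le I}\Big[A_i(z)-\sum_{j=1}^p\log(1+B_{ij}(z))\Big],$$

$$m(u)=\sup\{\Phi(z):z\in\mathbb R_+^n,\ A_0(z)\le u\}.\tag{4}$$

**Lemma 5.** *If $m(u)=O(u)$, then $m$ is bounded, or $m\asymp L_k$ with $1\le k\le\min\{n,p\}+1$.*

*Proof.* For $u\ge0$, the function $m$ is nonnegative, nondecreasing and definable. Suppose it is unbounded. We will show that if the conclusion fails, a nearly optimal solution can be improved by an unbounded amount.

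**Step 1: Functions modulo bounded functions.** Let $\Gamma$ be the real vector space of definable germs at infinity, modulo bounded germs. It is totally ordered by declaring $f>0$ when $f\to+\infty$. For $g\ne0$, write $f\ll g$ if $f/g\to0$, and $f\sim g$ if $f/g\to1$. The logarithm is a well-defined surjection of $\Gamma_{>0}$ onto itself, and

$$\log f=\log g\iff f\asymp g,\qquad\log f<\log g\iff f\ll g,\qquad\log f\ll f.$$

This is a contraction group in the sense of Kuhlmann (1994).

By Fact 4, every $f\ne0$ has an integer *depth* $l$, defined by $\log^{(N)}|f|=L_{l+N}$ in $\Gamma$ for all large $N$. The depth of $L_l$ is $l$, and taking a logarithm adds one to the depth. If $f$ is deeper than $g$, then $f\ll g$. Let $\Gamma_l$ be the subspace consisting of zero and the elements of depth at least $l$. Let $k$ be the depth of $m$. Since $m=O(u)$, we have $k\ge1$.

The function $\Phi$ is well defined on $\Gamma_{\ge0}^n$, where $\log(1+f)$ equals $\log f$ for $f>0$ and equals $0$ for $f=0$. Definably select a feasible point with value at least $m(u)-1$. Its class $z\in\Gamma_{\ge0}^n$ satisfies $A_0(z)\le L_1$ and $\Phi(z)=m$. Moreover,

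$$z'\in\Gamma_{\ge0}^n,\quad A_0(z')\le L_1\quad\Longrightarrow\quad\Phi(z')\le m.\tag{5}$$

Indeed, nonnegative representatives of $z'$ violate the constraint by at most a constant. A bounded decrease of the coordinates with positive coefficients in $A_0$ restores feasibility, and $\Phi$ is Lipschitz on $\mathbb R_+^n$.

**Step 2: Extending a change of scale.** Fix $l\ge1$. Call a linear, strictly increasing map $\phi:\Gamma_l\to\Gamma_l$ *admissible* if:

1. it fixes $L_l$ and sends elements of depth $l$ to elements of depth $l$;
2. $\log\phi(f)\le\phi(\log f)$ for every positive $f\in\Gamma_l$, with equality when $f$ is one of $B_1(z),\dots,B_p(z)$.

We claim that

$$\phi\text{ admissible},\quad m\in\Gamma_l\quad\Longrightarrow\quad\phi(m)\le m.\tag{6}$$

Consider a subspace $U\supset\Gamma_l$ of finite dimension over $\Gamma_l$. It has finitely many orders of magnitude outside $\Gamma_l$, since elements of distinct orders are linearly independent modulo $\Gamma_l$. Any positive representatives $\xi_1\ll\dots\ll\xi_q$ of these orders form a basis modulo $\Gamma_l$. To see that they span, note that $|f|\asymp\xi_i$ implies $f-c\xi_i\ll\xi_i$ for some real $c$.

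Start with $U=\Gamma_l+\operatorname{span}(z_1,\dots,z_n,L_1)$. For each depth $r<l$, in increasing order from the smallest one present, adjoin the logarithms of the representatives of depth $r$. These lie in $\Gamma_{r+1}$, so they create no new orders of depth at most $r$. After finitely many stages, $U$ is closed under logarithms. Choose its representatives to include $L_1,\dots,L_{l-1}$.

Extend $\phi$ linearly to $U$ by choosing, for $i=1,\dots,q$ in turn, a positive element $\phi(\xi_i)$ with

$$\log\phi(\xi_i)=\phi(\log\xi_i).$$

The right side is already defined and positive, since $0<\log\xi_i\ll\xi_i$. If $\xi_i=L_r$ with $1\le r<l$, choose $\phi(L_r)=L_r$. This is allowed because $L_{r+1}$ is already fixed.

The extension remains strictly increasing at each stage. First, $\log\xi_1$ lies in $\Gamma_l$, so its depth is exactly $l$. By condition 1, $\phi(\xi_1)$ has depth $l-1$ and dominates $\Gamma_l$. For $i>1$, the inequality $\log\xi_i>\log\xi_{i-1}$ gives $\phi(\xi_i)\gg\phi(\xi_{i-1})$.

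Each positive $f\in U\setminus\Gamma_l$ satisfies $f\asymp\xi_i$ and $\phi(f)\asymp\phi(\xi_i)$ for some $i$. Hence $\log\phi(f)=\phi(\log f)$, and condition 2 holds on all of $U$.

Now put $z'=(\phi(z_1),\dots,\phi(z_n))$. Then $z'\ge0$ and $A_0(z')\le\phi(L_1)=L_1$. The map $\phi$ commutes with linear forms and minima, so condition 2 gives $\Phi(z')\ge\phi(\Phi(z))=\phi(m)$. Together with (5), this proves (6).

**Step 3: The value has order $L_k$.** Suppose $m\not\asymp L_k$. Then $m$ lies outside the subspace $\mathbb RL_k+\{f:f\ll m\}$ of $\Gamma_k$. Choose a linear functional $\psi$ on $\Gamma_k$ that vanishes on this subspace and has $\psi(m)=1$. Set

$$\phi(f)=f+\psi(f)\,m .$$

If $f\ll m$, then $\phi(f)=f$. If $|f|\asymp m$, then $\phi(f)\sim2f$. If $f\gg m$, then $\phi(f)\sim f$. Thus $\phi$ preserves signs and orders of magnitude, and it fixes $L_k$.

For positive $f\in\Gamma_k$ we have $\log f\ll m$, so $\log\phi(f)=\log f=\phi(\log f)$. Hence $\phi$ is admissible. But $\phi(m)=2m$, contradicting (6). Therefore $m\sim cL_k$ for some $c>0$.

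**Step 4: Every earlier depth is used.** Suppose that some $l\in\{1,\dots,k-1\}$ is not the depth of any nonzero $B_j(z)$. Define $\sigma(u)\ge u$ by $L_k(\sigma(u))=2L_k(u)$, and let $Sf=f\circ\sigma$.

The map $S$ is linear and strictly increasing on $\Gamma$, and it commutes with logarithms. It fixes $L_r$ in $\Gamma$ for $r>k$, so it preserves depths. Also $Sf\ge f$ for $f>0$, because such an $f$ is eventually increasing.

Write $\Gamma_l=W\oplus\Gamma_{l+1}$ with $L_l\in W$. Let $\phi$ be the identity on $W$ and $S$ on $\Gamma_{l+1}$. For positive $f$ of depth $l$, we have $\phi(f)\sim f$ and

$$\log\phi(f)=\log f\le S\log f=\phi(\log f).$$

On $\Gamma_{l+1}$, the map $\phi$ commutes with logarithms. No $B_j(z)$ has depth $l$, so $\phi$ is admissible. But $\phi(m)=Sm\sim2m$, again contradicting (6).

Thus $B_1(z),\dots,B_p(z)$ attain all the depths $1,\dots,k-1$, which gives $k-1\le p$. Elements of distinct depths are linearly independent, and these lie in $\operatorname{span}(z_1,\dots,z_n)$. Hence also $k-1\le n$. $\square$

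### A.5 Proof of Theorem 1

*Proof.* **Step 1: Reduction to jumps.** With $\theta_i$ from Lemma 3, define

$$J_i(s)=\log\frac{\mathrm{Vol}_s(2\theta_i(s))}{\mathrm{Vol}_s(\theta_i(s)/8)},\qquad M(u)=\sup\{J_i(s):\ i\le N,\ \log(1/\theta_i(s))\le u\}.$$

If $\theta_i(s)\in[\epsilon,8\epsilon]$, then $[\epsilon,2\epsilon]\subset[\theta_i(s)/8,2\theta_i(s)]$. Hence, for large $u$,

$$\bar D(e^{-u})\le C_0+M(u),\qquad M(u)\le4\bar D(e^{-u}/8).\tag{7}$$

In particular, $M=O(u)$ by (1).

**Step 2: Reduction to the program.** Fix $i$. Apply Lemma 2 to the two volumes in $J_i$. Partition $\mathcal S$ into finitely many subanalytic sets on which all the indicators in the terms are constant. On each such set,

$$J_i=\max_T\min_{T'}\log(T/T')+O(1),$$

where $T$ and $T'$ range over the nonzero terms of the numerator and the denominator.

Fix one set and one $T$. Apply Lemma 4 to $1/\theta_i$ and to all the functions $g,h$ appearing in the terms. On each resulting cone, their logarithms are replaced by linear forms in $z\in\mathbb R_+^n$. The form replacing $\log h$ is bounded below on $\mathbb R_+^n$, so its coefficients are nonnegative.

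We have $\log w=\log(1+w)+O(1)$ for $w\ge1$, and $\log(1+w)$ is Lipschitz for $w\ge0$. Each cone therefore gives a program (4) with $p=d-1$, in which $A_0$ replaces $\log(1/\theta_i)$. Let $m_*$ be the maximum of the values of these finitely many programs. Then, for large $u$,

$$m_*(u-C)-C\le M(u)\le m_*(u+C)+C.$$

Every program thus has value $O(u)$. By Lemma 5 and (7), either $\bar D$ is bounded, in which case we set $k=\infty$, or $\bar D\asymp L_k$ with $k\le\min\{n+1,d\}$.

**Step 3: Upper bound.** Each $\theta_i(s)$ belongs to at most four of the intervals $[2^j\epsilon,2^{j+3}\epsilon]$. Lemma 3 gives

$$\log\frac{\mathrm{Vol}_s(H\epsilon)}{\mathrm{Vol}_s(\epsilon)}\le C_0\lceil\log_2H\rceil+4N\bar D(\epsilon).$$

The upper bound now follows from Lemma 1(a).

**Step 4: Lower bound.** Suppose $k<\infty$. By Facts 2 and 3, $D$ is monotone near zero. It is unbounded there and bounded away from there, so $D=\bar D$ for small $\epsilon$. Lemma 1(c) applies with $K=2$.

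Suppose $k=\infty$. At the state in Assumption 2, Lemma 2 gives $\mathrm{Vol}_s(\epsilon)\asymp\epsilon^\rho L_1(\epsilon)^m$ with $\rho>0$. For a small constant $c\in(0,1)$ and all small $\lambda$, this yields $\mathrm{Vol}_s(\lambda)\ge2e^2\mathrm{Vol}_s(c\lambda)$. Lemma 1(b) gives $\mathcal E\ge c\lambda/2$. $\square$

### A.6 Proofs of Theorem 2 and Propositions 1 and 2

*Proof of Theorem 2 and Proposition 2.* **Step 1: From a regret to an MDP.** Let $\tau\ge0$ be continuous, with $\min_a\tau(s,a)=0$ at every state. Put $R=\max\tau-\tau$. For every kernel, $V^*$ is constant and $Q^*=V^*-\tau$.

If the state never changes, then $\pi_t\propto e^{-\tau/\lambda}$ for all $t\ge1$, and $V_t$ converges uniformly to the value of this policy. The policy loss then equals $\mathcal E$, and $\mathcal E_Q=\gamma\mathcal E$.

Unused coordinates and affine rescalings of the action box do not change volume ratios. It therefore suffices to construct $\tau$ in the smallest dimensions. For $k=\infty$, take $\tau=a_1^2$. Then $D$ is bounded, and Appendix A.5 gives the rate $\lambda$.

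**Step 2: Competing modes.** The remaining examples have actions $(x,y)$, with $x$ in a unit cube (possibly absent) and $y\in[-1,q+1]$. They have the form

$$\tau=(\theta(s)+w_0)\prod_{i=1}^qw_i,\qquad w_i=(y-i)^2\rho_i(s,x)^2+(y-i)^4,\tag{8}$$

with bounded $\theta,\rho_i\ge0$. This regret vanishes at $y=1$, and its zeros form a null set at every state. At most one factor is smaller than $1/16$, so

$$\tau\asymp\min\{\theta+w_0,w_1,\dots,w_q\}.$$

The volume of $\{w_i\le\epsilon\}$ is

$$v_i(\epsilon)\asymp\int\min\{1,\epsilon^{1/4},\epsilon^{1/2}/\rho_i\}\,dx .$$

In particular, $v_i(2\epsilon)\lesssim v_i(\epsilon)$ uniformly in $s$ and $\epsilon$. Put $v_+=\sum_{i\ge1}v_i$. We always have $v_+\lesssim\mathrm{Vol}_s\lesssim v_++v_0$. For a large constant $K$, we have $\mathrm{Vol}_s\asymp v_+$ when $\epsilon\le\theta/K$, and $\mathrm{Vol}_s\asymp v_++v_0$ when $\epsilon\ge K\theta$.

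For $\theta(s)>0$, define $G(s)=v_0(\theta)/v_+(\theta)$. The doubling ratio is bounded unless $\theta/(2K)\le\epsilon\le K\theta$. Hence, for small $\epsilon$,

$$D(\epsilon)\le\sup_{\theta(s)\ge\epsilon/K}\log(1+G(s))+O(1),\qquad\frac{\mathrm{Vol}_s(K\theta)}{\mathrm{Vol}_s(\theta/K)}\asymp1+G(s).\tag{9}$$

All our choices satisfy $\theta\le\min\{1,\rho_i^4\}$, so $v_i(\theta)\asymp\sqrt\theta\int dx/\rho_i$.

**Step 3: One dimension.** Take $s\in[0,1]$, no variable $x$, $q=1$, $\rho_0=s$ and $\rho_1=1$. Then $G\asymp1/s$. With $\theta=s^4$, (9) and Lemma 1(c) give the rate $\lambda L_1$.

For Proposition 2, take instead

$$\theta(s)=\exp\big(-4\log^{1/\alpha}(e/s)\big),\qquad\theta(0)=0.$$

This function is increasing and at most $s^4$. It is $C^\infty$ on $[0,1]$, since $1/\alpha>1$ makes every derivative tend to zero at the origin. Now $\log(1+G)\asymp L_1(\theta)^\alpha$ as $s\to0$, so (9) and Lemma 1(c) give the rate $\lambda L_1^\alpha$.

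**Step 4: Nested logarithms.** For $2\le k<\infty$, put $q=k-1$ and let $s,x\in[0,1]^q$. With the convention $s_{q+1}=1$, take

$$\theta=(s_1\cdots s_q)^8,\qquad\rho_0^2=\prod_{l=1}^q(x_l^2+s_l^2),\qquad\rho_i^2=s_{i+1}^2\prod_{l\ne i}(x_l^2+s_l^2)\quad(1\le i\le q).$$

Then (8) is a polynomial in $k-1$ state coordinates and $k$ action coordinates. Each $\rho_i$ is at least $(s_1\cdots s_q)^2=\theta^{1/4}$, as required.

Put $z_l=\log(e/s_l)$. Since $\int_0^1(x^2+s_l^2)^{-1/2}dx\asymp z_l$, we get

$$v_0(\theta)\asymp\sqrt\theta\prod_lz_l,\qquad v_i(\theta)\asymp\frac{v_0(\theta)}{s_{i+1}z_i},\qquad G(s)\asymp\min_{1\le i\le q}s_{i+1}z_i .$$

For the upper bound, suppose $\theta(s)\ge\epsilon/K$, so that $z_1\lesssim L_1(\epsilon)$. If the last minimum is at least $1$, then $z_{i+1}\le1+\log z_i$ for every $i<q$. Thus $G\lesssim z_q\lesssim L_q(\epsilon)$. Otherwise $G\lesssim1$. By (9), $D\le L_{q+1}+O(1)$.

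For the lower bound, take any small $\epsilon$. Set $s_{i+1}=L_i(\epsilon)^{-1/2}$ for $1\le i<q$, and $s_1=\epsilon^{1/8}/(s_2\cdots s_q)$. Then $\theta=\epsilon$ and $z_i\asymp L_i(\epsilon)$, so

$$G\asymp\min\{L_1^{1/2},\dots,L_{q-1}^{1/2},L_q\}=L_q .$$

Now (9) and Lemma 1(c) give $\mathcal E=\Theta(\lambda L_{q+1})=\Theta(\lambda L_k)$. $\square$

*Proof of Proposition 1.* Let $f=a^3-a^2+sa$ and $f_0(s)=\max_{a\le1/4}f(s,a)$, so that $0\le f_0(s)\le s^2/3$. The following properties hold for $f$ and survive small $C^2$ perturbations.

- The maximum defining $f_0$ is attained in $(-1,\frac14)$, since $\partial_af$ is positive at $-1$ and negative at $\frac14$.
- On $[\frac14,\frac34]$, we have $f<f_0-\frac1{50}$.
- On $[\frac34,1]$, we have $\partial_af>\frac1{10}$.
- The function $f(s,1)-f_0(s)$ has opposite signs at the two ends of $\mathcal S$.

For every small $\theta>0$, there is therefore a state with $f(s,1)-f_0(s)=\theta$. At this state, only actions near $1$ have regret at most $\theta/2$, so $\mathrm{Vol}_s(\theta/2)\lesssim\theta$. Taylor's theorem at the interior maximum gives $\mathrm{Vol}_s(2\theta)\gtrsim\sqrt\theta$. Lipschitz continuity gives $D=O(L_1)$. Both bounds now follow from Lemma 1(c). $\square$

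### A.7 Proof of Theorem 3

*Proof.* With $\theta_i$ from Lemma 3, let $X_\lambda=\{s:\min_i\theta_i(s)\le\sqrt\lambda\}$. This subanalytic family decreases to the empty set as $\lambda\to0$. By Lemma 2, its measure is $O(\lambda^\rho)$ for some $\rho>0$. On $X_\lambda$, (1) gives $\Lambda_s=O(L_1(\lambda))$.

For $s\notin X_\lambda$, Lemma 3 gives $\mathrm{Vol}_s(H\epsilon)\le C\,\mathrm{Vol}_s(\epsilon)$ whenever $\epsilon\le\sqrt\lambda/(8H)$, with $C$ independent of $s$ and $\lambda$. Therefore

$$Z_s(H\lambda)\le CZ_s(\lambda)+\|\mathcal A\|\,e^{-1/(8H\sqrt\lambda)} .$$

Since $Z_s(\lambda)\gtrsim\lambda^b$ by (1), we have $\Lambda_s=O(1)$ uniformly outside $X_\lambda$. The density bound now yields

$$\sup_{s,a}\mathbb E_{s'\sim P(\cdot\mid s,a)}\Lambda_{s'}=O\big(1+\lambda^\rho L_1(\lambda)\big)=O(1).$$

Lemma 1(a) gives $\mathcal E_Q(\lambda)=O(\lambda)$. $\square$
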